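# Universal Consistency and a Runge Phenomenon for Regularized Kernel Methods in Backward Heat Conduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ordinary regression, a regularized kernel method with a universal kernel is consistent even if the target lies outside the reproducing kernel Hilbert space. We determine when this remains true for the backward heat equation with Dirichlet conditions on a bounded Lipschitz domain in any dimension. We consider the least squares and absolute deviation losses, a design density and a noise scale bounded above and below, and stationary kernels whose spectral density is positive and, up to constants, concave on a log-log scale.

For regularization parameters $\lambda_n\to0$ with $n\lambda_n/(\log n)^{2d}\to\infty$ and kernel widths $\gamma_n\le1$, the estimator is consistent for every square integrable initial state if and only if the kernel is not infinitely differentiable or $\gamma_n^2\log(1/\lambda_n)$ is bounded. For Gaussian and integrable inverse multiquadric kernels with widths in a fixed compact subinterval of $(0,\infty)$, no choice of the tuning parameters repairs the failure. This holds for almost every initial state in the sense of prevalence, including analytic ones and smooth compactly supported ones. For these states the corresponding Gaussian process posterior escapes to infinity. On the unit interval, the Gaussian kernel fails in this way for the tent function.

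## 1 Introduction

In the inverse regression problem, a function $f_0$ is to be recovered from independent observations
$$Y_i=(Af_0)(Z_i)+s(Z_i)\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $A$ is a known linear operator and $s$ is an unknown scale function. Hable (2013) studies the estimator
$$\operatorname*{arg\,min}_{f\in H}\ \frac1n\sum_{i=1}^nL\big(Y_i-(Af)(Z_i)\big)+\lambda\|f\|_H^2,\tag{2}$$
where $H$ is a reproducing kernel Hilbert space (RKHS) and $L$ is a convex loss. He shows that standard kernel software computes (2), proves consistency when $H$ contains a minimizer of the risk, and tests the method on backward heat conduction. He points out that this assumption is very restrictive for the Gaussian kernel, and recommends Wendland kernels for that reason.

This leaves open whether the assumption is only a limitation of the proof. For $A=\mathrm{id}$ it is: denseness of $H$ in the continuous functions suffices for risk consistency (Christmann and Steinwart, 2007, Theorem 12). Several results suggest the same answer for inverse problems. Natterer (1984) showed that an oversmoothing penalty is harmless in Hilbert scales; see also Mair (1994), Hofmann and Mathé (2018), and Hofmann and Plato (2020). For the heat equation on $[0,1]$, Knapik et al. (2013, Theorem 2.1) proved that a prior with Gaussian decay of the variances attains the minimax rate for every Sobolev smoothness.

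These results tie the penalty to the operator, by a two-sided norm comparison or by a common eigenbasis. The appeal of (2) is that the kernel can be chosen without knowing the spectral decomposition of $A$. That mismatched bases can cause divergence has been known since the constructed examples of Seidman (1980) for least squares projection.

The present article answers the question for the standard kernels in the standard severely ill-posed problem, backward heat conduction. Under the assumptions of Section 2, the results are as follows.

- At fixed width, the method is universally consistent exactly for the kernels of finite smoothness. An infinitely smooth kernel is universally consistent exactly when its width shrinks at least as fast as $(\log 1/\lambda_n)^{-1/2}$. Here $\lambda_n\to0$ and $n\lambda_n/(\log n)^{2d}\to\infty$.
- For the Gaussian kernel with width bounded below, almost every smooth $f_0$ defeats all tuning rules, including those that know $f_0$. If $\lambda$ decays polynomially, the error grows at least like $\exp(c\sqrt{\log n})$. In particular, the posterior for the squared exponential prior is inconsistent.
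- On the unit interval, the Gaussian kernel with width bounded below and $\lambda_n\asymp n^{-a}$, $0<a\le1$, can be consistent only if $f_0$ is real analytic on the middle 77 percent of the interval.

The divergence is a form of Runge's phenomenon, which is known for Gaussian kernel interpolation (Platte and Driscoll, 2005). The closest earlier arguments are the stability barriers of Platte et al. (2011) and Adcock et al. (2014) for equispaced samples and for Fourier coefficients on an interval. We borrow their idea that a very accurate method must reproduce polynomials which the data hardly detect. Those barriers bound worst-case condition numbers. Here we need a fixed $f_0$ for which all tuning parameters fail, on a domain whose eigenfunctions are unknown. We obtain it by showing that a positive *fraction* of the resolved directions is exponentially unstable, and combining this with Weyl's law. Karvonen and Oates (2026) give other arguments against the Gaussian kernel, concerning conditional variances and ill-conditioning in direct regression.

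Section 2 describes the setting. Section 3 contains the main results, Section 4 treats the unit interval, and Section 5 concludes. Additional results and all proofs are in the appendix.

## 2 Regularized Kernel Methods in Backward Heat Conduction

**Assumption 2.1.** The set $\mathcal X\subset\mathbb R^d$ is a bounded Lipschitz domain, $(P_t)$ is its Dirichlet heat semigroup, $A=P_T$ for a fixed $T>0$, and $f_0\in L_2(\mathcal X)$. In (1), the pairs $(Z_i,\varepsilon_i)$ are i.i.d., and $Z_i$ is independent of $\varepsilon_i$. The density $p_Z$ of $Z_i$ on $\mathcal X$ and the measurable function $s$ are bounded above and below by positive constants. One of the following holds.

- (LS) $L(u)=u^2$, $\mathbb E\varepsilon_i=0$ and $0<\mathbb E\varepsilon_i^2<\infty$.
- (AD) $L(u)=|u|$, and $\varepsilon_i$ has median $0$ and a Lipschitz density $p_\varepsilon$ with $p_\varepsilon(0)>0$.

No moments are needed under (AD). Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mathcal X)$.

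**Assumption 2.2.** The kernel is $k(x-x')$, where $k(x)=(2\pi)^{-d}\int e^{i\omega\cdot x}S(\omega)\,d\omega$. The spectral density $S$ is continuous, even and integrable, and
$$S(\omega)\asymp M(|\omega|)^{-2},\qquad M(r)=\exp\int_0^r\frac{\sigma(u)}u\,du<\infty,$$
for a continuous nondecreasing function $\sigma$ with $\sigma(0)=0$.

The kernel is infinitely differentiable if and only if $S$ has all moments, that is, if and only if $\sigma$ is unbounded. The usual kernels are covered; see Wendland (2005) for their Fourier transforms.

| Kernel | Order of $S$ at frequency $r$ | $\sigma(r)$ for large $r$ |
|---|---|---|
| Matérn, Wendland | $(1+r^2)^{-\tau}$ | tends to $\tau$ |
| Inverse multiquadric $(1+\lvert x\rvert^2)^{-b}$, $b>d/2$ | $(1+r)^{b-(d+1)/2}e^{-r}$ | $r/2+O(1)$ |
| Gaussian $e^{-\lvert x\rvert^2}$ | $e^{-r^2/4}$ | $r^2/4$ |

For a width $\gamma\in(0,1]$, put $k_\gamma=\gamma^{-d}k(\cdot/\gamma)$. Its RKHS $H=H_\gamma$ on $\mathbb R^d$ has the norm
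$$\|f\|_H^2=(2\pi)^{-d}\int\frac{|\mathcal Ff(\omega)|^2}{S(\gamma\omega)}\,d\omega .$$
The operator $A$ acts on $H$ by restriction to $\mathcal X$. We write $\hat f_{\lambda,\gamma}$ for the unique minimizer (2). Using the RKHS of the restricted kernel gives the same estimator on $\mathcal X$. **Both assumptions are in force throughout the article.**

## 3 Consistency and Divergence

The first theorem characterizes universal consistency.

**Theorem 3.1.** *Let $\gamma_n\in(0,1]$ and $\lambda_n\to0$ be deterministic, with $n\lambda_n/(\log n)^{2d}\to\infty$.*

*(a) We have $\|\hat f_{\lambda_n,\gamma_n}-f_0\|\to0$ in probability for every $f_0\in L_2(\mathcal X)$ if and only if*
$$k\notin C^\infty(\mathbb R^d)\qquad\text{or}\qquad\sup_n\gamma_n^2\log(1/\lambda_n)<\infty.\tag{3}$$
*If (3) fails, then for every $f_0$ in a dense $G_\delta$ subset of $L_2(\mathcal X)$, the error tends to infinity in probability along a subsequence.*

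*(b) Let $S(\omega)\asymp(1+|\omega|^2)^{-\tau}$, let $\gamma$ be fixed, and let $\lambda_n\asymp n^{-a}$ with $0<a<1$. If $f_0$ is the restriction of a function in the Sobolev space $H^\beta(\mathbb R^d)$, $0<\beta\le\tau$, then*
$$\|\hat f_{\lambda_n,\gamma}-f_0\|=O_P\big((\log n)^{-\beta/2}\big).$$

Part (b) needs no boundary conditions on $f_0$. On an interval, its rate is the known minimax rate; see Knapik et al. (2013).

Theorem 3.1(a) does not exclude that only rough functions are affected, or that a better tuning rule avoids the problem. To rule out both, we fix $\gamma_0\in(0,1]$ and use the following notion.

**Definition 3.2.** We call $f_0$ a *Runge function* if there is a $c>0$ such that, with probability tending to one,
$$\|\hat f_{\lambda,\gamma}-f_0\|\ge c\exp\Big(c\sqrt{\log_+\min\{n,1/\lambda\}}\Big)\quad\text{for all }\lambda>0,\ \gamma\in[\gamma_0,1].\tag{4}$$

Since (4) is simultaneous in $(\lambda,\gamma)$, it applies to cross validation, to marginal likelihood, and to an oracle choice.

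**Theorem 3.3.** *Suppose that*
$$\liminf_{r\to\infty}\frac{\sigma(r)}r>0,\qquad\sup_\omega|S(\gamma\omega)-S(\gamma'\omega)|\le C|\gamma-\gamma'|\quad(\gamma,\gamma'\in[\gamma_0,1]).\tag{5}$$
*Then there are $a_0>0$ and $\zeta\in C_c^\infty(\mathcal X)$ with the following property. Let $G$ be a measurable, centered, stationary Gaussian field whose spectral density is at least a positive multiple of $e^{-a_0|\omega|}$. For every $f\in L_2(\mathcal X)$, almost every realization of $f+G$ and of $f+\zeta G$ is a Runge function.*

The Gaussian and the inverse multiquadric kernels in the table satisfy (5). For the second condition, note that $k$ and $x\cdot\nabla k$ are integrable.

The theorem shows that Runge functions are prevalent, in the sense of Hunt et al. (1992), in $L_2(\mathcal X)$ and in every Sobolev space. Almost every draw from any Matérn field is a Runge function. The field with spectral density $e^{-a_0|\omega|}$ has real analytic paths. Hence some Runge functions are real analytic on $\mathbb R^d$, and some belong to $C_c^\infty(\mathcal X)$.

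The failure does not show in the prediction error. For $\lambda\asymp1/n$ and every $f_0\in L_2(\mathcal X)$, Proposition 6.7 gives $\|A\hat f_{\lambda,\gamma}-Af_0\|^2=O_P(n^{-1+\kappa})$ for every $\kappa>0$.

We also obtain an inconsistent posterior, in the sense of Diaconis and Freedman (1986), for a standard prior with full support in a linear Gaussian model.

**Corollary 3.4.** *Let $s\equiv1$ and $\varepsilon_i\sim N(0,1)$, and let $f_0$ be a Runge function under (LS). Given $(\vartheta,\gamma)$, let the prior be the centered Gaussian process with covariance $\vartheta k_\gamma$. Let $(\vartheta,\gamma)\in[\vartheta_0,\infty)\times[\gamma_0,1]$, with $\vartheta_0>0$, be fixed, estimated from the data, or given any hyperprior. Then, for some $c>0$, the posterior mass of*
$$\big\{f:\ \|f-f_0\|\le\exp(c\sqrt{\log n})\big\}$$
*tends to zero in probability.*

## 4 Example: The Unit Interval

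The operator in the simulation of Hable (2013) corresponds to $\mathcal X=(0,1)$. In this case the Gaussian kernel fails for explicit functions. Put
$$\mathcal X_*=\{x:\ \pi^2x(1-x)>1\}\approx(0.114,\,0.886).$$

**Theorem 4.1.** *Let $\mathcal X=(0,1)$ and let $k$ be the Gaussian kernel.*

*(a) Let $\lambda_n\asymp n^{-a}$ with $0<a\le1$, and let $\gamma_n\in[\gamma_0,1]$. If $\|\hat f_{\lambda_n,\gamma_n}\|$ is bounded in probability, then $f_0$ agrees almost everywhere on $\mathcal X_*$ with a real analytic function.*

*(b) The tent function $f_0(x)=\min\{x,1-x\}$ is a Runge function.*

By (a), a single jump or kink in $\mathcal X_*$ destroys consistency. The method is also inconsistent for every nonzero smooth bump supported in $\mathcal X_*$. With a Wendland kernel, all these functions are recovered by Theorem 3.1.

## 5 Conclusions

In backward heat conduction, universality of the kernel does not imply universal consistency of the estimator. Within the class of Assumption 2.2, one needs either a kernel of finite smoothness or a width that shrinks with the resolution of the data. Hable's preference for Wendland kernels over the Gaussian kernel is thus justified by the behavior of the estimator itself.

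The results are asymptotic, and the constant in (4) is not explicit. Data-driven widths that tend to zero are not covered by Theorem 3.3. Whether cross validation or marginal likelihood selects such widths in the range (3) remains open.

## 6 Appendix

### 6.1 Additional Results

Let $(\nu_j^2,v_j)$ be the orthonormal Dirichlet eigenpairs of $-\Delta$. Put $V_J=\operatorname{span}\{v_j:\nu_j\le J\}$, with orthogonal projection $\Pi_J$. We use the following standard facts; see Davies (1989) for heat kernels.

The Dirichlet heat kernel of any open set is bounded by the free heat kernel. Together with the spectral theorem, this gives
$$\sum_{\nu_j\le J}v_j(x)^2\le C_dJ^d,\qquad\|\Pi_Jg\|\le e^{tJ^2}\|P_tg\|,\qquad\|Ag\|_\infty\le C\|P_{T/2}g\|\le C\sqrt{\|Ag\|\|g\|}.\tag{6}$$
Weyl's law states that $J^{-d}\dim V_J$ has a positive limit. Extended by zero, each $v\in V_J$ lies in $H^1(\mathbb R^d)$ and satisfies $\|\nabla v\|\le J\|v\|$.

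There is a $c_0\in(0,1)$ such that, for $x\in\overline{\mathcal X}$ and $r\le c_0$, the set $\mathcal X\cap B(x,r)$ contains a ball of radius $c_0r$. We call this the *interior ball property*. By enclosing $\mathcal X$ in a ball that touches its boundary, we may choose coordinates such that, for some $R>0$,
$$0\in\partial\mathcal X,\qquad|x|^2\le2Rx_1\quad\text{on }\mathcal X.\tag{7}$$

Let $|q|_1$ be the sum of the absolute values of the coefficients of a polynomial $q$. For a fixed ball $B$, a Legendre expansion on an inscribed cube gives
$$|q|_1\le C_B^{1+\deg q}\|q\|_{L_2(B)}.\tag{8}$$

Uniformly in $\gamma$, we have $\|f\|_{L_2(\mathbb R^d)}\le C\|f\|_H$. If $\mathcal Ff$ is supported in $\{|\omega|\le b\}$, then $\|f\|_H\le CM(\gamma b)\|f\|_{L_2(\mathbb R^d)}$. The operator $Kv=K_\gamma v=k_\gamma*(v1_{\mathcal X})$ is bounded on $L_2(\mathcal X)$ uniformly in $\gamma$, and
$$\langle Kv,h\rangle_H=\langle v,h\rangle\qquad(h\in H).$$
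Constants $c,C$ may change from line to line. They never depend on $n,\lambda,\gamma,J$, but may depend on $\gamma_0$ when widths are restricted to $[\gamma_0,1]$.

The first lemma is a sampling inequality in the spirit of Rieger and Zwicknagl (2010), with spectral data in place of point values. Its constant grows only geometrically in the order.

**Lemma 6.1.** *There are $c_1>0$ and $C_1\ge1$ such that, for $1\le\alpha\le c_1J$ and $r\in L_2(\mathbb R^d)$,*
$$\|r\|\le C_1^\alpha\Big(\big\|\min\{1,|\nabla|/J\}^\alpha r\big\|_{L_2(\mathbb R^d)}+\|\Pi_Jr\|\Big).$$

Define
$$\rho(J)=\inf_{1\le\alpha\le c_1J}C_1^\alpha\sup_\omega\min\{1,|\omega|/J\}^\alpha S(\gamma\omega)^{1/2},\qquad\theta=\frac1{2C_1}.$$
The lemma implies
$$\|r\|\le\rho(J)\|r\|_H+e^{CJ}\|\Pi_Jr\|.\tag{9}$$
If $\alpha=\sigma(\gamma b)$, monotonicity of $\sigma$ gives $M(\gamma u)\ge M(\gamma b)(u/b)^\alpha$ for all $u>0$. Hence
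$$\rho(J)\le C\,\frac{(C_1b/J)^\alpha}{M(\gamma b)}\qquad\text{if }\alpha=\sigma(\gamma b)\in[1,c_1J].\tag{10}$$

**Lemma 6.2.** *(a) For $N\ge1$ and small $a>0$, put $\chi_{N,a}(x)=\prod_{i=1}^d\big(\sin(ax_i)/(ax_i)\big)^{N+1}$. Then $e^{-CNa^2}\le\chi_{N,a}\le1$ on $\mathcal X$. Every polynomial $Q$ of degree at most $N$ satisfies*
$$\|Q\chi_{N,a}\|_H\le(C/a)^{N+d}M\big(\gamma\sqrt d(N+1)a\big)\|Q\|.$$

*(b) For $J\ge2$ and $f\in L_2(\mathcal X)$, there is a $g\in H$ with*
$$\Pi_Jg=\Pi_Jf,\qquad\|g\|\le3\|f\|,\qquad\|g\|_H\le C\min\{M(2\gamma J),e^{CJ\log J}\}\|f\|.$$

The next result produces functions that are only weakly penalized and are almost invisible in the data. Write $\Theta_J(f)=\rho(J)\|f\|_H+\|\Pi_{4J}f\|$.

**Proposition 6.3.** *(a) For each $c_2\in(0,c_1]$ there is a $c_3\in(0,1]$ with the following property. If $J$ is large and $\sigma(\gamma\theta J)\ge c_2J$, there is a subspace $F\subset H$ with $\dim F\ge c_3J^d$ and*
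$$\Theta_J(f)\le e^{-c_3J}\|f\|\qquad(f\in F).$$

*(b) If $\sigma$ is unbounded, then $\inf\{\Theta_J(f):f\in H,\ \|f\|=1\}\to0$ as $\gamma J\to\infty$.*

Put $w=p_Z$ under (LS) and $w=p_Zp_\varepsilon(0)/s$ under (AD). The norm $\|u\|_w=(\int u^2w)^{1/2}$ is equivalent to $\|u\|$. Define the noise-free reconstruction and its resolution by
$$R_\lambda f=\operatorname*{arg\,min}_{g\in H}\ \|A(g-f)\|_w^2+\lambda\|g\|_H^2,\qquad J_\lambda=\sqrt{\frac{\log(1/\lambda)}{2T}}.$$
The map $R_\lambda$ is linear, and $\|R_\lambda\|$ denotes its operator norm on $L_2(\mathcal X)$.

**Proposition 6.4.** *Let $\lambda_n\to0$ and $\gamma_n\in(0,1]$. If (3) holds, then $R_{\lambda_n}f\to f$ for every $f\in L_2(\mathcal X)$. Otherwise, $\sup_n\|R_{\lambda_n}\|=\infty$.*

The estimator will turn out to lie essentially in $KV_J$. Under (5), this space almost misses many directions that are well within the resolution of the data.

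**Proposition 6.5.** *Assume (5). There are $c_3\in(0,1]$, $\kappa\in(0,1/20]$ and $\zeta\in C_c^\infty(\mathcal X)$ with the following property. For large $J$ and $\gamma\in[\gamma_0,1]$, there is a subspace $E=E_{J,\gamma}\subset V_{(1-7\kappa)J}$ with $\dim E\ge c_3J^d/4$ on which $\|\zeta u\|^2\ge\|u\|^2/2$. Its orthogonal projection satisfies*
$$\|\Pi_Eg\|\le4e^{-c_3J}\|g\|$$
*whenever $g\in K_{\gamma'}V_J$, $\gamma'\in[\gamma_0,1]$ and $|\gamma'-\gamma|\le\exp(-J^{3/2})$.*

The last three results deal with the noise. Put
$$L_n(u)=\frac1n\sum_{i=1}^n\Big(L\big(s(Z_i)\varepsilon_i-u(Z_i)\big)-L\big(s(Z_i)\varepsilon_i\big)\Big),\qquad\xi_i=L'\big(s(Z_i)\varepsilon_i\big).$$
Define $e_n\in V_{\log n}$ by $2\langle e_n,u\rangle_w=n^{-1}\sum_i\xi_iu(Z_i)$ for all $u\in V_{\log n}$.

**Lemma 6.6.** *There are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ on which $\|e_n\|\le n^{-1/2}(\log n)^d$ and*
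$$\Big|L_n(u)-\|u-e_n\|_w^2+\|e_n\|_w^2\Big|\le C\|u\|_\infty\|u\|^2+n^{-1/5}\big(\|u\|^2+1/n\big)\tag{11}$$
*for all $u=Ag$ with $\|g\|\le n$ and $\|u\|_\infty\le1/2$.*

**Proposition 6.7.** *Fix $f_0$ and $\kappa\in(0,1/20]$. There is a $\lambda_0>0$ such that the following holds on $\Omega_n$, for large $n$, all $\gamma\in(0,1]$ and all $\lambda\in[n^{-1-\kappa},\lambda_0]$.*

*(a) We have $\|A(\hat f_{\lambda,\gamma}-f_0)\|^2\le C\lambda^{1-\kappa}$ and*
$$\|\hat f_{\lambda,\gamma}-R_\lambda f_0\|\le C\big(\lambda^{1/20}+(n\lambda)^{-1/2}(\log n)^d\big).$$

*(b) With $J=\lceil(1+2\kappa)J_\lambda\rceil$, there is a $g$ such that $\|\hat f_{\lambda,\gamma}-g\|\le1$ and*
$$g\in K_\gamma V_J,\qquad\|\Pi_{(1-7\kappa)J}(g-f_0)\|\le e^{-J}.\tag{12}$$

*Part (b) also holds for all $\lambda\le\lambda_0$ with $R_\lambda f_0$ in place of $\hat f_{\lambda,\gamma}$.*

**Proposition 6.8.** *Suppose that, for some $\kappa\in(0,1/20]$ and $c>0$, condition (12) implies $\|g\|\ge e^{cJ}$ for all large integers $J$ and all $\gamma\in[\gamma_0,1]$. Then $f_0$ is a Runge function.*

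### 6.2 Proofs

**Proof of Lemma 6.1.** Write $|r|_m=\||\nabla|^mr\|_{L_2(\mathbb R^d)}$. We first show, for integers $1\le m\le2c_1J$,
$$\|r\|\le C^m\big(J^{-m}|r|_m+\|\Pi_Jr\|\big).\tag{13}$$
By density, we may assume that $r$ is a Schwartz function. For a constant $\Lambda\ge1$ to be chosen, put
$$\ell=\Lambda m/J,\qquad t=\Lambda m/J^2,\qquad\mathcal X_\ell=\{y:B(y,2\ell)\subset\mathcal X\}.$$
Once $\Lambda$ is fixed, we take $c_1$ so small that $3\ell/c_0\le c_0$. In (14) and (15), the constants do not depend on $\Lambda$.

Write $r(y+\ell u)=q_y(u)+r_y(u)$, where $q_y$ is the Taylor polynomial of degree $m-1$ at $u=0$. By Plancherel's theorem,
$$\Big(\int r_y(u)^2dy\Big)^{1/2}\le\frac{(\ell|u|)^m}{m!}|r|_m\le|u|^mD,\qquad D:=(e\Lambda/J)^m|r|_m.$$
Put $U^2=\int_{\mathcal X_\ell}|q_y|_1^2\,dy$. For $x\in\mathcal X$, the interior ball property shows that $\{u:|u|\le3/c_0,\ x-\ell u\in\mathcal X_\ell\}$ contains a unit ball. Therefore
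$$\|r\|\le C\Big(\int_{|u|\le3/c_0}\int_{\mathcal X_\ell}r(y+\ell u)^2\,dy\,du\Big)^{1/2}\le C^m(U+D).\tag{14}$$

Let $y\in\mathcal X_\ell$ and $|u|\le1$. Let $W$ be Brownian motion with generator $\Delta$, and put $\xi=W_t/\ell$. Let $\mathcal E$ be the event that $y+\ell u+W$ leaves $\mathcal X$ by time $t$. Then
$$(P_tr)(y+\ell u)=\big(e^{\Delta/(\Lambda m)}q_y\big)(u)-\mathbb E\big[q_y(u+\xi)1_{\mathcal E}\big]+\mathbb E\big[r_y(u+\xi)1_{\mathcal E^c}\big].$$
The reflection principle gives $\mathbb P(\mathcal E)\le2de^{-\Lambda m/(4d)}$. The coordinates of $\xi$ have variance $2/(\Lambda m)$, so $\mathbb E(1+|\xi|)^{2m}\le C^m$.

On polynomials of degree less than $m$, we have $|\Delta q|_1\le m^2|q|_1$. Hence $|q_y|_1\le e^m|e^{\Delta/(\Lambda m)}q_y|_1$. Now take $L_2$ norms in $(y,u)$ in the last display. Use (8) for the first term on the right, Cauchy–Schwarz for the second, and Minkowski's inequality for the third. This gives
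$$U\le C^m\big(\|P_tr\|+e^{-\Lambda m/(8d)}U+D\big).\tag{15}$$
Also, $\|P_tr\|\le\|\Pi_Jr\|+e^{-\Lambda m}\|r\|$. For large $\Lambda$, the multiple of $U$ in (15) can be absorbed, and so can the resulting multiple of $\|r\|$ in (14). This proves (13).

For real $\alpha$, put $m=\lceil\alpha\rceil$ and split $r=r_1+r_2$ into frequencies below and above $J$. Both $J^{-m}|r_1|_m$ and $\|r_2\|_{L_2(\mathbb R^d)}$ are at most $\|\min\{1,|\nabla|/J\}^\alpha r\|_{L_2(\mathbb R^d)}$. Apply (13) to $r_1$ and use $\|\Pi_Jr_1\|\le\|\Pi_Jr\|+\|r_2\|$. ∎

**Proof of Lemma 6.2.** (a) The pointwise bounds follow from $e^{-u^2}\le\sin u/u\le1$ for $|u|\le1$. The spectrum of $Q\chi_{N,a}$ lies in the ball of radius $\sqrt d(N+1)a$. Moreover,
$$|Q(x)\chi_{N,a}(x)|\le|Q|_1a^{-N}\prod_i\Big|\frac{\sin(ax_i)}{ax_i}\Big|.$$
The product has $L_2(\mathbb R^d)$ norm $(\pi/a)^{d/2}$, and (8) finishes the proof.

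(b) Suppose that a linear map $\Xi:V_J\to H$ satisfies $\|\Xi v-v\|\le\|v\|/2$ and $\|\Xi v\|_H\le B\|v\|$. Then $\Pi_J\Xi$ has an inverse on $V_J$ of norm at most $2$. The function $g=\Xi(\Pi_J\Xi)^{-1}\Pi_Jf$ has the first two properties, and $\|g\|_H\le2B\|f\|$.

We give two such maps. The first is the Fourier cut-off at frequency $2J$. It works because $\|\nabla v\|\le J\|v\|$, and it has $B=CM(2\gamma J)$.

For the second, let $Q_Nv$ be the orthogonal projection of $v$ onto polynomials of degree at most $N$ on a cube containing $\mathcal X$. The Legendre differential equation gives $\|v-Q_Nv\|\le C\|\nabla v\|/N$. Take $N=\lceil C'J\rceil$ with $C'$ large, and $a=1/(\sqrt d(N+1))$. By (a), the map $\Xi v=\chi_{N,a}Q_Nv$ works with $B=e^{CJ\log J}$. ∎

**Proof of Proposition 6.3.** (a) Choose $b\le\theta J$ with $\sigma(\gamma b)=c_2J$, and put $\beta=C_1b/J\le1/2$. For a small constant $\eta>0$, put
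$$N=\lfloor\eta^{1/(8d)}J\rfloor,\qquad m=\lfloor\eta^{1/2+1/(4d)}J\rfloor,\qquad a=\eta\beta.$$
With the Chebyshev polynomial $T_N$, let $F_0$ be the space of functions
$$f(x)=q(x)\,T_N\Big(1+\frac{\eta-x_1}R\Big)\chi_{2N,a}(x),\qquad\deg q\le m.$$
Its dimension is at least $\eta^{d/2+1/4}J^d/d!$. In the next three steps, $c$ and $C$ do not depend on $\eta$.

*The penalty.* For small $\eta$, we have $\sqrt d(2N+1)a\le b$. Lemma 6.2(a) and (10) give
$$\rho(J)\|f\|_H\le\beta^{c_2J-2N-d}(C/\eta)^{2N+d}\|f\|\le2^{-c_2J/2}\|f\|$$
for small $\eta$ and large $J$, since $\eta^{1/(8d)}\log(1/\eta)\to0$.

*Concentration near the boundary.* By (7), the Chebyshev factor has modulus at most $1$ on $\mathcal X\cap\{x_1\ge\eta\}$. On a ball $B\subset\mathcal X\cap B(0,\eta/2)$ of radius $c_0\eta/2$, it is at least $\frac12e^{cN\sqrt\eta}$. Rescaling (8) gives $\sup_{\mathcal X}|q|\le(C/\eta)^{m+d}\|q\|_{L_2(B)}$. Hence
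$$\|f1_{\{x_1\ge\eta\}}\|\le C(C/\eta)^{m+d}e^{CN\eta^2-cN\sqrt\eta}\|f\|\le e^{-cN\sqrt\eta/2}\|f\|$$
for small $\eta$ and large $J$, because $m/(N\sqrt\eta)\to\eta^{1/(8d)}$ as $J\to\infty$.

*Removing the low frequencies.* By (7), the cap $O=\mathcal X\cap\{x_1<2\eta\}$ has volume at most $C\eta^{(d+1)/2}$. By the first bound in (6), applied to $O$, it has at most $C\eta^{d/2+1/2}J^d$ Dirichlet eigenfunctions of frequency at most $8J$. Let $F$ consist of those $f\in F_0$ for which $g=f1_{\{x_1<\eta\}}$ is orthogonal to all of them. For small $\eta$, we have $\dim F\ge\frac12\dim F_0$.

Let $P_t^O$ be the Dirichlet semigroup of $O$. For $f\in F$, we have $\|P_t^Og\|\le e^{-64tJ^2}\|g\|$. The kernel of $P_t-P_t^O$ is nonnegative and has integrals at most $1$. For a starting point with $x_1<\eta$, its integral is at most $e^{-\eta^2/(4t)}$, since the path must reach $x_1=2\eta$. Schur's test gives
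$$\|(P_t-P_t^O)g\|\le e^{-\eta^2/(8t)}\|g\|.$$
With $t=\eta/(16J)$, (6) yields
$$\|\Pi_{4J}g\|\le e^{\eta J}\big(e^{-4\eta J}+e^{-2\eta J}\big)\|g\|\le2e^{-\eta J}\|f\|.$$
Fixing $\eta$ and combining the three steps proves (a).

(b) By (a) with $c_2=c_1$, we may assume $\alpha:=\sigma(\gamma\theta J)<c_1J$. Then $\alpha\to\infty$, and (10) gives $\rho(J)\le C2^{-\alpha}/M(\gamma\theta J)$.

Functions with spectrum in $[-\theta/2,\theta/2]$ restrict to a dense subspace of $L_2(0,\infty)$. Indeed, the Fourier transform of a nonzero function supported on a half-line cannot vanish on an interval. Given a small $\delta>0$, choose such a function $\varphi$ with $\|\varphi-1_{[0,\delta]}\|_{L_2(0,\infty)}\le\delta^d$. Fix $\psi\in L_2(\mathbb R^{d-1})$ with spectrum in the ball of radius $\theta/2$ and with $\psi\ge1/2$ on the unit ball. For $d=1$, take $\psi=1$. Writing $x=(x_1,x')$, put
$$f(x)=J^{d/2}\varphi(Jx_1)\psi(Jx'),\qquad g(x)=J^{d/2}1_{[0,\delta]}(Jx_1)\psi(Jx').$$

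We have $\|f-g\|\le C\delta^d$ by (7), and $\|g\|\ge c\delta^{d/2}$ by the interior ball property. At time $J^{-2}$, the heat kernel gives mass at most $C\delta$ to a slab of width $\delta/J$. Schur's test and (6) therefore give $\|\Pi_{4J}g\|\le C\sqrt\delta\|g\|$. Finally, $\|f\|_H\le C_\delta M(\gamma\theta J)$. Thus
$$\Theta_J(f)/\|f\|\le C_\delta'2^{-\alpha}+C\sqrt\delta.$$
Let $\gamma J\to\infty$ and then $\delta\to0$. ∎

**Proof of Proposition 6.4.** We drop the index $n$. Comparison with $g=0$, and with the function from Lemma 6.2(b) at level $J_\lambda$, gives
$$\|R_\lambda f\|_H\le\lambda^{-1/2}\|Af\|_w,\qquad\|A(R_\lambda f-f)\|_w^2+\lambda\|R_\lambda f\|_H^2\le\lambda^{1-o(1)}\|f\|^2.\tag{16}$$
Here we used $e^{-2TJ_\lambda^2}=\lambda$ and $e^{CJ_\lambda\log J_\lambda}=\lambda^{-o(1)}$. The $o(1)$ is uniform in $f$ and $\gamma$. For $f\in H$ and $r=f-R_\lambda f$, the normal equation gives
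$$\|Ar\|_w^2+\lambda\|r\|_H^2=\lambda\langle f,r\rangle_H.\tag{17}$$
In particular, $\|r\|_H\le\|f\|_H$ and $\|Ar\|_w\le\sqrt\lambda\|f\|_H$.

*Suppose that (3) holds.* Define $I$ by $e^{-2TI^2}=\lambda M(\gamma I)^2$. Then $I\to\infty$ and $I\le J_\lambda$. By (3), there is a fixed $\alpha\ge1$ with $\sigma(2\gamma I)\le\alpha$. Hence $M(2\gamma I)\le2^\alpha M(\gamma I)$, and $\min\{1,u/I\}^\alpha/M(\gamma u)\le1/M(\gamma I)$ for all $u>0$. Lemma 6.1 gives
$$\|r\|\le C\big(\|r\|_H/M(\gamma I)+\|\Pi_Ir\|\big)\qquad(r\in H).\tag{18}$$

By Lemma 6.2(b) at level $I$, the minimum defining $R_\lambda f$ is at most $Ce^{-2TI^2}\|f\|^2$. Consequently,
$$\|R_\lambda f\|_H\le CM(\gamma I)\|f\|,\qquad\|\Pi_I(R_\lambda f-f)\|\le C\|f\|.$$
By (18), $\|R_\lambda\|\le C$.

It remains to prove convergence on a dense set. Passing to subsequences, we may assume $\gamma\to\gamma_*\in[0,1]$. Put $K_0=S(0)\,\mathrm{id}$. Then $K_\gamma\to K_{\gamma_*}$ strongly on $L_2(\mathcal X)$. The operator $K_{\gamma_*}$ is self-adjoint and injective, so it maps $\bigcup_JV_J$ onto a dense set. For a fixed $v\in\bigcup_JV_J$, apply (17) to $f=K_\gamma v$:
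$$\|r\|_H^2\le\langle v,r\rangle=\langle A^{-1}v,Ar\rangle\le C_v\sqrt\lambda.$$
Together with $\|R_\lambda\|\le C$, this shows $R_\lambda K_{\gamma_*}v\to K_{\gamma_*}v$.

*Suppose that (3) fails.* Then $\sigma$ is unbounded, and $\gamma J_\lambda\to\infty$ along a subsequence. Put $J=J_\lambda/2$. By Proposition 6.3(b), there are $f\in H$ with $\|f\|=1$ and $\Theta_J(f)\to0$. By (9), (16) and (17),
$$\|f-R_\lambda f\|\le\Theta_J(f)+e^{CJ}\lambda^{-1/8}\lambda^{1/2-o(1)}\to0.$$
The first bound in (16) gives
$$\|R_\lambda(f-\Pi_{4J}f)\|\le C\lambda^{-1/2}e^{-16TJ^2}=C\lambda^{3/2}.$$
Hence $\|R_\lambda\Pi_{4J}f\|\to1$, while $\|\Pi_{4J}f\|\to0$. ∎

**Proof of Proposition 6.5.** By (5), Proposition 6.3(a) applies with one value of $c_2$ for all $\gamma\in[\gamma_0,1]$ and all large $J$.

For $f\in F$, let $g$ be its $H$-orthogonal projection onto $KV_J$. Then $\Pi_J(f-g)=0$, so (9) gives $\|f-g\|\le\rho(J)\|f\|_H\le\|f\|/2$. These projections therefore form a subspace $F_1\subset KV_J$ of dimension at least $c_3J^d$, on which
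$$\|\Pi_Jg\|\le2e^{-c_3J}\|g\|.$$
Let $F_2$ be the $L_2(\mathcal X)$-orthogonal complement of $F_1$ in $KV_J$. Put $E_0=V_{(1-7\kappa)J}\cap F_2^\perp$. By Weyl's law, for a small fixed $\kappa$ and large $J$,
$$\dim E_0\ge\dim V_{(1-7\kappa)J}-\dim V_J+c_3J^d\ge c_3J^d/2.$$
Decomposing along $F_1\oplus F_2$ gives $\|\Pi_{E_0}g\|\le2e^{-c_3J}\|g\|$ for every $g\in K_\gamma V_J$.

To pass to nearby widths, let $v\in V_J$. For any width, Lemma 6.2(b) gives $h\in H$ with $\Pi_Jh=v$ and
$$\|v\|^2=\langle Kv,h\rangle_H\le e^{CJ\log J}\|v\|\|Kv\|_H.$$
Since $\|Kv\|_H^2\le\|v\|\|Kv\|$, it follows that $\|v\|\le e^{CJ\log J}\|Kv\|$. If $|\gamma'-\gamma|\le\exp(-J^{3/2})$, then (5) gives $\|K_\gamma v-K_{\gamma'}v\|\le e^{-c_3J}\|K_{\gamma'}v\|$ for large $J$. This yields the asserted projection bound for $E_0$ and all its subspaces.

Finally, choose $\zeta\in C_c^\infty(\mathcal X)$ with $0\le\zeta\le1$ and $C_d\int_{\mathcal X}(1-\zeta^2)\le c_3/8$. By (6), the form $u\mapsto\int(1-\zeta^2)u^2$ has trace at most $c_3J^d/8$ on $E_0$. At most $c_3J^d/4$ of its eigenvalues exceed $1/2$. Let $E$ be the span of the remaining eigenvectors. ∎

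**Proof of Lemma 6.6.** By (6), $V_{\log n}$ has dimension at most $C(\log n)^d$, and $\|u\|_\infty\le C(\log n)^{d/2}\|u\|$ on this space. The $\xi_i$ are conditionally centered, with conditional variances bounded above and below. Hence $\mathbb E\|e_n\|^2\le C(\log n)^d/n$, which gives the first claim.

Write $L(e-u)-L(e)=-L'(e)u+m(e,u)$. Under (LS), $m=u^2$. Under (AD), $0\le m\le2|u|1_{\{|e|\le|u|\}}$ and
$$\mathbb E\,m(s\varepsilon,u)=2\int_0^u\Big(\mathbb P(s\varepsilon\le v)-\frac12\Big)dv=\frac{p_\varepsilon(0)}su^2+O(|u|^3).$$
In both cases, $m$ is $2$-Lipschitz in $u\in[-1,1]$. For a function $u$ with $\|u\|_\infty\le1$, the variables $m_i=m(s(Z_i)\varepsilon_i,u(Z_i))$ satisfy
$$|m_i|\le2\|u\|_\infty,\qquad\big|\mathbb Em_i-\|u\|_w^2\big|+\mathbb Em_i^2\le C\|u\|_\infty\|u\|^2.$$

The supremum-norm unit ball of $V_{\log n}$ has an $n^{-3}$-net of size $\exp(C(\log n)^{d+1})$. Apply Bernstein's inequality with exponent $(\log n)^{d+2}$ on this net. With probability tending to one, uniformly on the ball,
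$$\Big|\frac1n\sum_i(m_i-\mathbb Em_i)\Big|\le n^{o(1)}\Big(\frac{\|u\|^{3/2}}{\sqrt n}+\frac{\|u\|}n\Big)+n^{-2}\le n^{-1/4+o(1)}\Big(\|u\|^2+\frac1n\Big).$$
This proves (11) on that ball, with room to spare. For $u=Ag$ with $\|g\|\le n$, (6) gives $\|u-\Pi_{\log n}u\|_\infty\le n^{-10}$ for large $n$. On the event $n^{-1}\sum|\xi_i|\le n$, replacing $u$ by $\Pi_{\log n}u$ changes both sides of (11) by $O(n^{-9})$. ∎

**Proof of Proposition 6.7.** The estimator minimizes $\Psi(f)=L_n(A(f-f_0))+\lambda\|f\|_H^2$. Let $\tilde f$ minimize
$$\tilde\Psi(f)=\|A(f-f_0)-e_n\|_w^2-\|e_n\|_w^2+\lambda\|f\|_H^2.$$
By linearity, $\|\tilde f-R_\lambda f_0\|_H\le\lambda^{-1/2}\|e_n\|_w$. We have $1/n\le\lambda^{1/(1+\kappa)}$ and $1/(1+\kappa)>1-\kappa$. Comparison with $R_\lambda f_0$ and (16) therefore give, for small $\lambda_0$,
$$\|A(\tilde f-f_0)\|^2+\lambda\|\tilde f\|_H^2+\|e_n\|^2+1/n\le\lambda^{1-\kappa}.\tag{19}$$

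Consider the ellipsoid of all $f=\tilde f+h$ with $\|Ah\|_w^2+\lambda\|h\|_H^2\le\lambda^{11/10}$. On it, $u=A(f-f_0)$ satisfies
$$\|u\|^2\le C\lambda^{1-\kappa},\qquad\|f-f_0\|^2\le C\lambda^{-\kappa},\qquad\|u\|_\infty\le C\lambda^{(1-2\kappa)/4},$$
the last by (6). As $\kappa\le1/20$, (11) gives $|\Psi-\tilde\Psi|\le C\lambda^{1.14}$ on the ellipsoid. On its boundary, $\tilde\Psi(f)-\tilde\Psi(\tilde f)=\lambda^{1.1}$, so $\Psi(f)>\Psi(\tilde f)$ for small $\lambda_0$. By convexity, $\hat f_{\lambda,\gamma}$ lies in the ellipsoid. In particular, $\|\hat f_{\lambda,\gamma}-\tilde f\|_H\le\lambda^{1/20}$, and (a) follows.

The normal equation and (19) give
$$\tilde f=KA\psi,\qquad\psi=\lambda^{-1}w\big(e_n-A(\tilde f-f_0)\big),\qquad\|\psi\|\le\lambda^{-1/2-\kappa}.$$
Put $g=K\Pi_JA\psi$. Since $e^{-TJ^2}\le\lambda^{1/2+2\kappa}$, we have $\|\tilde f-g\|\le C\lambda^\kappa$. Since $(1-7\kappa)J\le(1-4\kappa)J_\lambda$ for small $\lambda$, (6) and (19) give
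$$\|\Pi_{(1-7\kappa)J}(\tilde f-f_0)\|\le\lambda^{-1/2+2\kappa}\lambda^{(1-\kappa)/2}\le\lambda^\kappa.$$
Now (b) follows from $\lambda^\kappa=e^{-2\kappa TJ_\lambda^2}=o(e^{-J})$. The same argument with $e_n=0$ applies to $R_\lambda f_0$. ∎

**Proof of Proposition 6.8.** Write $\hat f=\hat f_{\lambda,\gamma}$. We distinguish three ranges of $\lambda$. All bounds are uniform within each range and in $\gamma\in[\gamma_0,1]$.

*The range $n^{-1-\kappa}\le\lambda\le\lambda_0$.* By Proposition 6.7(b) and the hypothesis, $\|\hat f\|\ge e^{cJ_\lambda}-1$ on $\Omega_n$. For small $\lambda_0$, this gives (4).

*The range $\lambda>\lambda_0$.* The same reasoning shows that $\|R_\lambda f_0\|\to\infty$ as $\lambda\to0$. By (17), $f_0$ is therefore not the restriction of an element of $H_{\gamma_0}$.

Compare $\hat f$ with $0$ in (2). Under (LS), this gives $\lambda\|\hat f\|_H^2\le n^{-1}\sum Y_i^2$. Under (AD), it gives $\lambda\|\hat f\|_H^2\le\|A\hat f\|_\infty\le C\|\hat f\|_H$. Also, $\|\cdot\|_{H_{\gamma_0}}\le C\|\cdot\|_{H_\gamma}$. Hence, with probability tending to one, all these estimators lie in a fixed closed ball of $H_{\gamma_0}$. The image of this ball in $L_2(\mathcal X)$ is weakly compact, hence closed. It therefore has positive distance from $f_0$, which gives (4) with a smaller $c$.

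*The range $\lambda<n^{-1-\kappa}$.* We show that the estimator must fit noise in a strongly damped direction. Define $I<I'$ by
$$e^{-TI^2}=n^{-1/2-\kappa/4},\qquad e^{-TI'^2}=n^{-1/2-\kappa/3}.$$
Let $z$ and $z'$ be the $\langle\cdot,\cdot\rangle_w$-orthogonal projections of $e_n$ onto $V_I$ and $V_{I'}$. We work on $\Omega_n$, and all $o(\cdot)$ bounds below are deterministic.

The function $f_0+A^{-1}z'$ has norm at most $n^{\kappa/3+o(1)}$. Apply Lemma 6.2(b) to it, at the level $J$ with $e^{-TJ^2}=n^{-2}$. This gives $f_1$ with
$$\|f_1\|_H\le n^{\kappa/3+o(1)},\qquad\|A(f_1-f_0)-z'\|\le1/n.$$
By (6), $\|A(f_1-f_0)\|_\infty\le n^{-1/5}$. Also, $\lambda\|f_1\|_H^2=o(1/n)$. With $u=A(\hat f-f_0)$, (11) yields
$$L_n(u)\le\Psi(f_1)\le-\|z'\|_w^2+o(1/n).\tag{20}$$

Suppose that $\|\hat f-f_0\|\le n^{\kappa/8}$, and put $\delta_n=n^{-1/2}(\log n)^{d+1}$. By (6), every multiple $tu$ with $0\le t\le1$ and $\|tu\|\le\delta_n$ satisfies $\|tu\|_\infty\le n^{-1/5}$. If $\|u\|>\delta_n$, take $t=\delta_n/\|u\|$. Then (11) gives $L_n(tu)\ge c\delta_n^2$, whereas convexity and (20) give $L_n(tu)\le tL_n(u)\le o(1/n)$. Hence $\|u\|\le\delta_n$.

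Moreover, $\|u-\Pi_Iu\|\le n^{-1/2-\kappa/8}$. By (11),
$$L_n(u)\ge\|\Pi_Iu-e_n\|_w^2-\|e_n\|_w^2-o(1/n)\ge-\|z\|_w^2-o(1/n).$$
Together with (20), this forces $n\|z'-z\|_w^2\le o(1)$.

By Weyl's law, for large $n$ there is a deterministic $\varphi_n\in V_{I'}$ that is $w$-orthogonal to $V_I$ and has $\|\varphi_n\|_w=1$. Then
$$2\sqrt n\,\|z'-z\|_w\ge\Big|n^{-1/2}\sum_i\xi_i\varphi_n(Z_i)\Big|.$$
The summands have variance bounded above and below, and $\|\varphi_n\|_\infty\le C(\log n)^{d/2}$. Lindeberg's theorem applies, so the right side falls below a given null sequence with probability tending to zero. Thus, with probability tending to one, $\|\hat f-f_0\|>n^{\kappa/8}$ throughout this range. This implies (4). ∎

**Proof of Theorem 3.1.** (a) By Proposition 6.7(a), $\|\hat f_{\lambda_n,\gamma_n}-R_{\lambda_n}f_0\|\to0$ in probability for every $f_0$. The claims follow from Proposition 6.4 and the Banach–Steinhaus theorem.

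(b) The bound in Proposition 6.7(a) now decays like a power of $n$. In the proof of Proposition 6.4, we have $I\asymp\sqrt{\log n}$ and $M(\gamma I)\asymp I^\tau$. By (6), (17) and (18),
$$\|f-R_\lambda f\|\le CI^{-\tau}\|f\|_H\qquad(f\in H).$$
Split an extension of $f_0$ at frequency $I$. The low part has $H$-norm at most $CI^{\tau-\beta}$, and the high part has $L_2$ norm at most $CI^{-\beta}$. Since $\|R_\lambda\|\le C$, we obtain $\|f_0-R_\lambda f_0\|\le CI^{-\beta}$. ∎

**Proof of Theorem 3.3.** Take $c_3,\kappa,\zeta$ and $E=E_{J,\gamma}$ from Proposition 6.5, and put $a_0=c_3/10$. We treat $f_0=f+\zeta G$; the same argument works with $1_{\mathcal X}$ in place of $\zeta$.

For $u\in E$ and large $J$, we have $\|\nabla(\zeta u)\|\le(J+C)\|u\|\le2J\|\zeta u\|$. So at least three quarters of the squared norm of $\zeta u$ lies at frequencies at most $4J$. Therefore
$$\operatorname{Var}\langle\zeta G,u\rangle\ge ce^{-4a_0J}\|u\|^2\ge e^{-c_3J/2}\|u\|^2.$$
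Bounding the Gaussian density on $E$ by its maximum gives
$$\mathbb P\big(\|\Pi_Ef_0\|\le e^{-c_3J/2}\big)\le e^{-c_3J\dim E/4}\le e^{-c_3^2J^{d+1}/16}.$$

For each integer $J$, take an $\exp(-J^{3/2})$-net of $[\gamma_0,1]$ with at most $2\exp(J^{3/2})$ points. Since $d+1>3/2$, the Borel–Cantelli lemma applies. Almost surely, $\|\Pi_Ef_0\|>e^{-c_3J/2}$ for all large $J$ and all net points.

Fix such an $f_0$, and let $g$ satisfy (12) for some width in $[\gamma_0,1]$. Using the space $E$ of the nearest net point, we get
$$e^{-c_3J/2}<\|\Pi_Ef_0\|\le4e^{-c_3J}\|g\|+e^{-J}.$$
Hence $\|g\|\ge e^{c_3J/3}$ for large $J$, and Proposition 6.8 applies. ∎

**Proof of Corollary 3.4.** Given $(\vartheta,\gamma)$, the posterior is Gaussian with mean $\hat f_{\lambda,\gamma}$, where $\lambda=1/(n\vartheta)$. Put $\mu=\|\hat f_{\lambda,\gamma}-f_0\|$. By (4), with probability tending to one, $\mu\ge\exp(2c\sqrt{\log n})$ for all $(\vartheta,\gamma)$ and some $c>0$.

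The component of $f-f_0$ in the direction of $\hat f_{\lambda,\gamma}-f_0$ is normal with mean $\mu$. Whatever its variance, its density on $[-\mu/2,\mu/2]$ is at most $C/\mu$. The ball in question therefore has conditional posterior mass at most $C\exp(-c\sqrt{\log n})$. The bound is uniform in $(\vartheta,\gamma)$, so it survives mixing and data-dependent selection. ∎

**Proof of Theorem 4.1.** Fix $y_0\in\mathcal X_*$ and put $b_0=(y_0(1-y_0))^{-1/2}<\pi$. Choose $\kappa\in(0,1/20]$ with $(1+\kappa)^2b_0/\pi<1-9\kappa$. For $\omega>0$, define
$$\varphi_{y,\omega}(x)=e^{i\omega(x-y)-\omega(x-y)^2},\qquad\Phi(y,\omega)=\int_0^1f_0\varphi_{y,\omega}.$$
We claim that, for large $J$, $\gamma\in[\gamma_0,1]$ and $y$ near $y_0$, condition (12) implies
$$|\Phi(y,\omega)|\le Ce^{-cJ}(1+\|g\|)\qquad\text{for }(1-9\kappa)J\le\omega\le(1-8\kappa)J.\tag{21}$$

*Step 1: $g$ is almost a polynomial.* Write $g=Kv$, where $v$ is a sine polynomial of degree at most $N=\lfloor J/\pi\rfloor$. It has fewer than $N$ sign changes in $(0,1)$. Choose a nonzero polynomial $q$ of degree less than $N$ with $qv\ge0$ on $(0,1)$.

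Apply the Remez inequality to $q$, and to $v^2$ as a polynomial in $\cos\pi x$. Each of the bounds $|q|\ge C^{-N}\|q\|$ and $|v|\ge C^{-N}\|v\|$ then holds outside a set of measure $1/4$. With $\chi=\chi_{N,N^{-1/2}}$, Lemma 6.2(a) gives
$$C^{-N}\|v\|\|q\|\le\langle v,q\chi\rangle=\langle g,q\chi\rangle_H\le C^NN^{N/2}\|g\|_H\|q\|.$$
Since $\|g\|_H^2\le\|v\|\|g\|$, we obtain $\|g\|_H\le C^NN^{N/2}\|g\|$.

For the Gaussian kernel, Cauchy–Schwarz in the Fourier domain gives $\|g^{(m)}\|_\infty\le C^mm^{m/2}\|g\|_H$. Taylor's theorem with $m=\lceil(1+\kappa)N\rceil$ yields a polynomial $Q$ with
$$\deg Q\le(1+\kappa)J/\pi,\qquad\|g-Q\|\le C^NN^{-\kappa N/2}\|g\|.$$

*Step 2: $Q$ is almost orthogonal to $\varphi_{y,\omega}$.* The Green function of the complement of $[0,1]$ has normal derivative $b_0$ at $y_0$. By the Bernstein–Walsh inequality, there is a $\delta>0$ such that
$$|Q(x+it)|\le\max_{[0,1]}|Q|\cdot e^{(1+\kappa)^2b_0Jt/\pi}\qquad(|x-y_0|\le2\delta,\ 0\le t\le\delta).$$
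Also, $\max_{[0,1]}|Q|\le CJ\|Q\|$ and
$$|\varphi_{y,\omega}(x+it)|=e^{-\omega t(1-t)-\omega(x-y)^2}.$$
For $|y-y_0|\le\delta$, replace the segment $[y-\delta,y+\delta]$ by the other three sides of a rectangle of small fixed height in the upper half-plane. By the choice of $\kappa$, we have $|Q\varphi_{y,\omega}|\le Ce^{-cJ}\|Q\|$ on the whole resulting path from $0$ to $1$. With Step 1, this gives $|\int_0^1g\varphi_{y,\omega}|\le Ce^{-cJ}\|g\|$.

*Step 3: $\varphi_{y,\omega}$ is almost in $V_{(1-7\kappa)J}$.* The odd periodization $\sum_{l\in\mathbb Z}\big(\varphi_{y,\omega}(2l+x)-\varphi_{y,\omega}(2l-x)\big)$ differs from $\varphi_{y,\omega}$ on $(0,1)$ by $O(e^{-cJ})$. Its $j$-th sine coefficient has modulus at most $Ce^{-(j\pi-\omega)^2/(4\omega)}$. Hence $\|(1-\Pi_{(1-7\kappa)J})\varphi_{y,\omega}\|\le Ce^{-cJ}$. Together with (12) and Step 2, this proves (21).

(a) The integers $\lceil(1+2\kappa)J_{\lambda_n}\rceil$ take all large values. By boundedness in probability and Proposition 6.7(b), for every large $J$ there is a $g$ satisfying (12) with $\|g\|\le C$. By (21), $|\Phi(y,\omega)|\le Ce^{-c\omega}$ for all $\omega>0$ and all $y$ near $y_0$.

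We use the FBI criterion (Berhanu et al., 2008, § V.2). It states that a compactly supported distribution $f$ is real analytic near $y_0$ if and only if $\int f(x)e^{i\omega(y-x)-|\omega|(y-x)^2}dx$ decays exponentially in $|\omega|$, uniformly for $y$ near $y_0$. As $f_0$ is real, the two signs of $\omega$ are related by conjugation. Hence $f_0$ is real analytic near each $y_0\in\mathcal X_*$.

(b) Take $y=y_0=1/2$. For the tent function,
$$\Phi(1/2,\omega)=-2\operatorname{Re}\int_0^\infty xe^{i\omega x-\omega x^2}dx+O(e^{-c\omega})=\frac{2+o(1)}{\omega^2}.$$
The last step follows by rotating the ray through the angle $\pi/8$, substituting $x=u/\omega$, and using dominated convergence. By (21), condition (12) implies $\|g\|\ge e^{cJ/2}$ for large $J$. Proposition 6.8 completes the proof. ∎

## References

Adcock, B., Hansen, A. C., and Shadrin, A. (2014). A stability barrier for reconstructions from Fourier samples. *SIAM J. Numer. Anal.* 52.

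Berhanu, S., Cordaro, P. D., and Hounie, J. (2008). *An Introduction to Involutive Structures.* Cambridge University Press.

Christmann, A. and Steinwart, I. (2007). Consistency and robustness of kernel-based regression in convex risk minimization. *Bernoulli* 13.

Davies, E. B. (1989). *Heat Kernels and Spectral Theory.* Cambridge University Press.

Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.* 14.

Hable, R. (2013). Practical Tikhonov regularized estimators in reproducing kernel Hilbert spaces for statistical inverse problems. arXiv:1305.1137.

Hofmann, B. and Mathé, P. (2018). Tikhonov regularization with oversmoothing penalty for non-linear ill-posed problems in Hilbert scales. *Inverse Problems* 34.

Hofmann, B. and Plato, R. (2020). Convergence results and low order rates for nonlinear Tikhonov regularization with oversmoothing penalty term. *Electron. Trans. Numer. Anal.* 53.

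Hunt, B. R., Sauer, T., and Yorke, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27.

Karvonen, T. and Oates, C. J. (2026). Why not to use the Gaussian kernel. arXiv:2608.26974.

Knapik, B. T., van der Vaart, A. W., and van Zanten, J. H. (2013). Bayesian recovery of the initial condition for the heat equation. *Comm. Statist. Theory Methods* 42.

Mair, B. A. (1994). Tikhonov regularization for finitely and infinitely smoothing operators. *SIAM J. Math. Anal.* 25.

Natterer, F. (1984). Error bounds for Tikhonov regularization in Hilbert scales. *Applicable Anal.* 18.

Platte, R. B. and Driscoll, T. A. (2005). Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM J. Numer. Anal.* 43.

Platte, R. B., Trefethen, L. N., and Kuijlaars, A. B. J. (2011). Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Rev.* 53.

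Rieger, C. and Zwicknagl, B. (2010). Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning. *Adv. Comput. Math.* 32.

Seidman, T. I. (1980). Nonconvergence results for the application of least-squares estimation to ill-posed problems. *J. Optim. Theory Appl.* 30.

Wendland, H. (2005). *Scattered Data Approximation.* Cambridge University Press.
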